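# Second Order Conditions and Sharp Moreau–Yosida Rates for On/Off-Switching Control of Scalar Balance Laws with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal switching times for a scalar balance law with uniformly convex flux and a pointwise bound on the final state. Schmitt and Ulbrich obtained first order conditions for this problem and convergence, without rates, of its Moreau–Yosida regularization. We assume sufficiently smooth data, a source affine in the state, polyhedral control constraints, and nondegenerate off-switchings and final profile. We prove that the shock positions and the cost are twice continuously differentiable. Under Robinson's constraint qualification and a condition on the contact set, this gives second order conditions without gap. After almost every perturbation of the cost and the bound, every nondegenerate local solution satisfies both hypotheses. If the bound is active at such a solution, the regularized controls converge with exact order $\gamma^{1/2}$ or $\gamma^{2/3}$, and the multipliers with exact order $\gamma^{1/2}$ or $\gamma^{1/3}$. Robinson's condition and quadratic growth give the sharp order $\gamma^{1/4}$ for the controls, whatever the contact set. For almost all values of certain parameters, this last bound holds for global solutions without nondegeneracy or a constraint qualification.

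## 1 Introduction

The subject of this paper is the problem

$$
\begin{aligned}
&\min_{\sigma\in\Sigma_{ad}} J(\sigma):=\int_a^b\psi\big(y(\bar t,x;\sigma),y_d(x)\big)\,dx+\ell\cdot\sigma\\
&\text{subject to}\quad w(x,\sigma):=y(\bar t,x;\sigma)-\bar y(x)\le0\quad\text{a.e. in }(a,b).
\end{aligned}\tag{P}
$$

The vector $\ell\in\mathbb R^{2n}$ is given and may be zero. The control belongs to

$$\Sigma:=\{\sigma\in\mathbb R^{2n}:0<\sigma^1_{\rm off}<\sigma^1_{\rm on}<\dots<\sigma^n_{\rm off}<\sigma^n_{\rm on}<\bar t\},$$

and $y$ solves the on/off-switching problem (OOSP)

$$
\begin{aligned}
&y_t+f(y)_x=g(t,x,y),\qquad y(0,\cdot)=u_I,\\
&y(t,0-)=0,\quad y(t,0+)=1\qquad\text{for }t\in[\sigma^i_{\rm off},\sigma^i_{\rm on}],\ i=1,\dots,n.
\end{aligned}
$$

In an off-phase the two half-lines are treated separately, with boundary conditions as in [1]. At all other times $y$ is an entropy solution on $\mathbb R$ in the sense of [12]. The Moreau–Yosida regularization of (P) is

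$$\min_{\sigma\in\Sigma_{ad}}J_\gamma(\sigma):=J(\sigma)+\frac1{2\gamma}\int_a^bw(x,\sigma)_+^2\,dx.\tag{$P_\gamma$}$$

A stationary point $\sigma_\gamma$ provides the multiplier estimate $\lambda_\gamma:=w(\cdot,\sigma_\gamma)_+/\gamma$.

**Assumption 1.** *The flux satisfies $f\in C^2$, $\inf f''>0$ and $f(0)=f(1)=0$. The source $g\in C^1$ vanishes for $|x|\le\varepsilon_g$, where $\varepsilon_g>0$. It is nonnegative for $y\le0$ and nonpositive for $y\ge1$. The function $u_I:\mathbb R\to[0,1]$ consists of finitely many $C^1$ pieces. Moreover $\psi\in C^{1,1}_{\rm loc}$, $y_d\in L^\infty(\mathbb R)$, $\bar y\in C^1(\mathbb R)$, and $\Sigma_{ad}\subset\Sigma$ is nonempty, compact and convex.*

**Assumption 2.** *Assumption 1 holds, $f\in C^4$, and $g=\alpha(t,x)y+\beta(t,x)$ with $\alpha,\beta\in C^3$. Further, $u_I$ is piecewise $C^3$, $\bar y\in C^3$, $\psi,y_d\in C^2$, and $\Sigma_{ad}$ is a polytope.*

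**Theorem 1.1** ([14], [15, Theorem 1.1], [13]). *Under Assumption 1 the OOSP has a unique solution. It takes values in $[0,1]$, and $y(t,\cdot)\in BV_{\rm loc}$. The map $\Sigma\ni\sigma\mapsto y\in C([0,\bar t];L^1_{\rm loc})$ is locally Lipschitz. On bounded intervals, $\partial_xy(\bar t,\cdot;\sigma)$ is bounded above uniformly in $\sigma\in\Sigma_{ad}$.*

In particular, $(P_\gamma)$ has a solution, and so does (P) if it is feasible.

### 1.1 Earlier work and main results

Ulbrich [18] and Pfaff and Ulbrich [14] developed the first order sensitivity calculus. Schmitt and Ulbrich [15] used it to derive KKT conditions for (P) with $\ell=0$, under a nondegeneracy condition (ND) and Robinson's constraint qualification (CQ). Assuming a fixed shock structure on all of $\Sigma_{ad}$, they proved that a subsequence of $\lambda_\gamma$ converges weakly* to a multiplier [15, Theorem 3.10]. Related first order results cover boundary control [16], flux limiters [7] and generalized Riemann problems for systems [5].

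We add second order conditions and rates.

1. Under Assumption 2 and (ND), the shock positions and $J$ are $C^2$ (Theorem 2.2). Away from the off-switching points, shocks may form and interact in any way before $\bar t$. With Robinson's CQ and a contact condition (C), this yields a characterization of quadratic growth (Theorem 2.3).
2. Under Assumption 2, for almost every $\ell$ and polynomial perturbation of $\bar y$, each local solution with (ND) is *regular*. This means that it satisfies (C), the CQ and quadratic growth, and has a unique, strictly positive multiplier (Theorem 2.4).
3. At a regular solution with active constraint, the whole regularized family converges with the following exact orders (Theorem 3.2).

| Contact between state and bound | Controls | Multipliers in $(W^{1,\infty})^*$ |
|---|---|---|
| only at corners, such as shocks | $\gamma^{1/2}$ | $\gamma^{1/2}$ |
| only tangential | $\gamma^{2/3}$ | $\gamma^{1/3}$ |
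| both kinds | $\gamma^{1/2}$ | $\gamma^{1/3}$ |

4. Assumption 2, (ND), the CQ and quadratic growth give the order $\gamma^{1/4}$ for the controls, and this is sharp. Under Assumption 1 alone, the same bound holds for global solutions, for almost every choice of $\ell$, $a$ and an additive constant in $\bar y$ (Theorem 3.1 and Section 3.3).

Items 1–3 retain (ND) and need smoother data than [15]. For a related control problem, Bressan and Nguyen [6] show that a shock interaction at the final time can persist under perturbation, so (ND) should not be expected to be generic at optimal controls.

Hintermüller, Schiela and Wollner [11] obtain Moreau–Yosida rates for Hölder continuous states by interpolation. Lemma 3.1 follows their idea, with Oleĭnik's one-sided estimate in place of continuity.

## 2 Optimality conditions

Assumption 2 holds throughout this section. By finite speed of propagation, we may assume that $g$ vanishes and $u_I$ is constant for large $|x|$. The letters $c,C$ denote positive constants.

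### 2.1 Structure of the solution

We call $\bigcup_i[\sigma^i_{\rm off},\sigma^i_{\rm on}]\times\{0\}$ the *barrier*. Let $y^i$ be the solution with only the first $i$ off-phases, so that $y^n=y$.

Let $y^{i,\pm}$ solve the Cauchy problem for $t\ge\sigma^i_{\rm off}$ with source $g\mathbf 1_{\{\pm x>0\}}$ and initial values $y^{i-1}(\sigma^i_{\rm off},\cdot)$ on $\pm x>0$. On the other half-line the initial value is $1$ for $y^{i,+}$ and $0$ for $y^{i,-}$. Comparison with the stationary shock $\mathbf 1_{\{x<0\}}$ shows that these constant values persist. Hence $y=y^{i,\pm}$ on $\pm x>0$ during the $i$-th off-phase. The flux through the barrier is zero, so $y$ is a weak solution on the whole strip.

A *characteristic* is a Lipschitz curve with $\dot\xi\in[f'(y(t,\xi+)),f'(y(t,\xi-))]$ a.e. It is *genuine* if $y(t,\xi(t)\pm)=\eta(t)$ a.e., where

$$\dot\xi=f'(\eta),\qquad\dot\eta=g(t,\xi,\eta).\tag{2.1}$$

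A *family* consists of the solutions $(X,Q)(t,z,\sigma)$ of (2.1) issuing from one of the following sets of points $(t,\xi,\eta)$:

- $(0,z,u_I(z))$, with $z$ in a closed interval of smoothness of $u_I$;
- $(0,x,z)$, with $z\in[u_I(x-),u_I(x+)]$, at an upward jump of $u_I$;
- $(\sigma^i_{\rm off}+z(\sigma^i_{\rm on}-\sigma^i_{\rm off}),0,\eta_0)$, with $z\in[0,1]$ and fixed $\eta_0\in\{0,1\}$;
- $(\sigma^i_{\rm on},0,z)$, with $z\in[0,1]$ (the $i$-th *fan*).

There are finitely many families, and $X,Q$ are $C^3$. The pair $(X_z,Q_z)$ is a nontrivial solution of the linearization of (2.1), and $X_{zt}=f''(Q)Q_z$. Therefore

$$X_z=0\quad\Longrightarrow\quad X_{zt}\ne0.\tag{2.2}$$

**Theorem 2.1** (Dafermos [9]; see [14] for the OOSP). *The following holds for $t>0$ away from the barrier, and likewise for the Cauchy problems above.*

*(a) We have $y(t,x-)\ge y(t,x+)$. Characteristics are unique forward in time. At almost every time at which a characteristic lies on a jump, it has the Rankine–Hugoniot speed.*

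*(b) The minimal and maximal backward characteristics from $(t,x)$ are genuine, with end values $y(t,x-)$ and $y(t,x+)$. Interior points of genuine characteristics are continuity points of $y(t,\cdot)$.*

*(c) Each genuine characteristic of the OOSP extends backward to a member of a family. No genuine characteristic starts at a downward jump of the initial data.*

**Definition 1.** A point $(t,x)$ off the barrier is *nondegenerate* if it is of one of three types.

- A *smooth point* has exactly one genuine backward characteristic. Its parameter $z$ is interior, and $X_z(t,z,\sigma)\ne0$.
- An *edge point* has exactly one genuine backward characteristic. It belongs to two families, and $X_z\neq0$ in both.
- A *simple shock* has exactly two genuine backward characteristics. Both have interior parameters and $X_z\ne0$.

**Definition 2.** The $i$-th off-switching is *nondegenerate* if $(\sigma^i_{\rm off},0)$ is a smooth point of $y^{i-1}$ and $y_i(\sigma):=y^{i-1}(\sigma^i_{\rm off},0)\in(0,1)$. A control satisfies (ND) if all off-switchings and all points of $\{\bar t\}\times[a,b]$ are nondegenerate, and $(\bar t,a)$, $(\bar t,b)$ are smooth points.

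This is our formulation of (ND) from [15]. The condition $X_z\ne0$ excludes shock generation, and we also exclude edges at $a$ and $b$.

At a nondegenerate off-switching, $c_0\le y^{i-1}(\sigma^i_{\rm off},x)\le1-c_0$ for $|x|<c_0$ and some $c_0>0$. The shocks $1|c_0$ and $(1-c_0)|0$ have positive and negative speed, respectively. Compare with them for a short time, and afterwards with stationary shocks $1|0$ in $(-\varepsilon_g,\varepsilon_g)$. This shows that constant plateaus form at once on both sides of the barrier, and that

$$y^{i,+}=1\ \text{ on }x<r,\qquad y^{i,-}=0\ \text{ on }x>-r\qquad\text{for }t\ge\sigma^i_{\rm on}.\tag{2.3}$$

Here $r>0$ depends on $\sigma$ only through $c_0$ and a lower bound for the length of the off-phase.

Both $y^{i,\pm}$ start with a downward jump at $0$. Thus no genuine characteristic continues from $(\sigma^i_{\rm off},0)$, and none crosses the barrier. A genuine backward characteristic therefore determines its family and parameter, unless it is the common boundary of two families.

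The next lemma is a version of the stability results in [14, 18].

**Lemma 2.1.** *Let the off-switchings of $\sigma^0$ and the point $(t^0,x^0)$ be nondegenerate. For $(t,x,\sigma)$ near $(t^0,x^0,\sigma^0)$, the point $(t,x)$ is nondegenerate. Each of its genuine backward characteristics has the same family as one from $(t^0,x^0)$, and a nearby parameter.*

*Near a smooth point, $y$ is a $C^3$ function of $(t,x,\sigma)$. Near an edge point it consists of two such functions, which meet along the edge characteristic. Near a simple shock it consists of two such functions $Y_->Y_+$, separated by one simple shock whose position is continuous.*

*Proof.* Put $\Gamma(t,x)=\int_0^xg(t,x',y(t,x'))\,dx'$. Let $v$ be the Lipschitz function with $v_x=y$, $v_t=\Gamma-f(y)$ and $v(0,0)=0$. Along a $C^1$ curve $\xi$, both traces $y_\pm=y(t,\xi\pm)$ satisfy, for a.e. $t$,

$$\tfrac{d}{dt}v(t,\xi)=\dot\xi y_\pm-f(y_\pm)+\Gamma\le f^*(\dot\xi)+\Gamma,$$

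where $f^*$ is the Legendre transform. A member of a family is therefore genuine exactly when the integrated inequality is an equality. By Theorem 1.1, $v$ and $\Gamma$ depend continuously on $\sigma$, locally uniformly. Hence limits of genuine characteristics are genuine, and compactness gives the assertion on families and parameters.

The local branches are obtained by solving $X(t,z,\sigma)=x$ for $z$. At an edge, each family covers a one-sided neighborhood. Every point has a backward characteristic, so they cover opposite sides. Near a shock, every one-sided limit of $y$ equals $Y_-$ or $Y_+$. Both occur near $x^0$ by $L^1$ continuity. Since upward jumps are excluded, there is exactly one transition, and it tends to $x^0$. ∎

Fix $\bar\sigma$ with nondegenerate off-switchings. By Lemma 2.1 and induction on $i$, they remain nondegenerate on a ball $U$ around $\bar\sigma$, with common $c_0$ and $r$, and $y_i\in C^3(U)$.

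Choose a small $\tau>0$, set $t_0=\tau$ and $t_i=\bar\sigma^i_{\rm on}+\tau$, and take the radius of $U$ below $\tau/2$. By (2.3),

$$y^i=y^{i,-}+R\Big(\frac{x}{t-\sigma^i_{\rm on}}\Big)+y^{i,+}-1\qquad\text{for }\sigma^i_{\rm on}<t\le t_i.\tag{2.4}$$

Here $R$ is $(f')^{-1}$ cut off at $0$ and $1$, and $\tau$ is so small that the fan stays in $|x|<r/2$.

We call $y^i$ for $t\ge t_i$, and $y^{i,\pm}$ for $t\ge\sigma^i_{\rm off}$, the *stages*. Each solves a Cauchy problem. By (2.4) and Oleĭnik's estimate, all stages satisfy $y_x\le L$ with a common large constant $L$.

We now single out certain forward characteristics $\chi_p(t;\sigma)$, called *particles*.

- The particle $p=(i,\pm)$ starts at $(\sigma^i_{\rm off},0)$ as a characteristic of $y^{i,\pm}$.
- The particle $p=(i,u)$, $0<u<1$, starts along the ray $x=f'(u)(t-\sigma^i_{\rm on})$.

Both continue as characteristics of $y$. Before their birth we set $\chi_p=0$.

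By Theorem 2.1(b), a particle located at a continuity point has been genuine since its birth. Thus the particles $(i,\pm)$ always lie on jumps, and at most one particle reaches a later point $(\sigma^j_{\rm off},0)$. We discard these finitely many fan particles. Every other particle passes the $j$-th off-switching on a definite side. It cannot cross $\chi_{j,\pm}$, which lies outside the plateau, so it follows $y^{j,\pm}$ until $t_j$.

**Lemma 2.2.** *Let $U$ be small enough and $\sigma,\hat\sigma\in U$. Suppose that $\chi_{i,u}(\cdot;\sigma)$ and $\chi_{i,\hat u}(\cdot;\hat\sigma)$ pass each later off-switching on the same side. Then*

$$|\chi_{i,u}(t;\sigma)-\chi_{i,\hat u}(t;\hat\sigma)|\le C(|\sigma-\hat\sigma|+|u-\hat u|),\qquad0\le t\le\bar t.$$

*The same holds for the particles $(i,\pm)$, without the term $|u-\hat u|$.*

*Proof.* For functions with derivative at most $L$, let $\rho(y,\hat y)$ be the least $\varepsilon\ge0$ such that

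$$y(x)\le\hat y(x-\varepsilon)+2L\varepsilon,\qquad\hat y(x)\le y(x-\varepsilon)+2L\varepsilon\qquad\text{a.e.}$$

This is the uniform distance between the inverses of the decreasing functions $y-2Lx$ and $\hat y-2Lx$, so it is a metric. Such metrics are used for monotone solutions in [2].

*Step 1: $\rho$ grows at most exponentially within a stage.* Mollify the data and add viscosity $\nu y_{xx}$. Mollification preserves the inequalities above. The bound $y_x\le L$ persists by the maximum principle, since $-f''L^2+\alpha L+g_x\le0$ for large $L$.

Put $\varepsilon(t)=\varepsilon_0e^{At}$ and $Z=\hat y(t,x-\varepsilon)+2L\varepsilon$. Then

$$
\begin{aligned}
Z_t+f'(Z)Z_x-\nu Z_{xx}-g(t,x,Z)={}&2L\dot\varepsilon+\big(f'(Z)-f'(Z-2L\varepsilon)-\dot\varepsilon\big)Z_x\\
&+g(t,x-\varepsilon,Z-2L\varepsilon)-g(t,x,Z).
\end{aligned}
$$

For large $A$ and small $\varepsilon_0$, the coefficient of $Z_x$ on the right lies in $[-\dot\varepsilon,0]$. The right side is then at least $L\dot\varepsilon-C\varepsilon\ge0$. Comparison, symmetry and $\nu\to0$ prove the claim.

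*Step 2: within a stage, $\rho(y(t),y(s))\le C|t-s|$.* For $s<t$, a backward genuine characteristic gives $y(t,x)=y(s,x')+O(t-s)$ with $x'=x+O(t-s)$. Compare $y(s,x')$ with $y(s,x\mp\varepsilon)$ by means of $y_x\le L$. Both defining inequalities follow for $\varepsilon=C(t-s)$.

*Step 3: corresponding stages satisfy $\rho\le C|\sigma-\hat\sigma|$.* The stage $y^0$ does not depend on the control. Replacing both functions by $1$ on $x<0$, or both by $0$ on $x>0$, does not increase $\rho$. Step 2 therefore carries the estimate from $y^{i-1}$ to $y^{i,\pm}$ at time $\max(\sigma^i_{\rm off},\hat\sigma^i_{\rm off})$, and Step 1 propagates it.

At time $t_i$, each summand of (2.4) satisfies the estimate. The regions where the summands are nonconstant are at least $r/2$ apart. Hence $y^i(t_i)$ satisfies it too, and we conclude by induction.

*Step 4: the particles.* Within a stage, if $\chi-\hat\chi>\rho(y(t),\hat y(t))$, then

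$$y(t,\chi-)\le\hat y(t,\hat\chi+)+2L(\chi-\hat\chi),$$

and so $\frac d{dt}(\chi-\hat\chi)\le C(\chi-\hat\chi)$. The same holds with the roles exchanged. Between corresponding switching times, the particles move by $O(|\sigma-\hat\sigma|)$. Fan particles are explicit until $t_i$. Gronwall's lemma, applied stage by stage, completes the proof. ∎

### 2.2 Second derivatives of the cost functional

Formula (2.5) below is the adjoint formula of Pfaff and Ulbrich [14], written along particles. We derive it because we need it at intermediate times, together with information on its domains of integration. Let $e^i_{\rm off},e^i_{\rm on}$ be the unit vectors of $\mathbb R^{2n}$, and put

$$E_p(t;\sigma):=\exp\int_0^t\alpha(s,\chi_p(s;\sigma))\,ds.$$

**Lemma 2.3.** *Let $\sigma^0\in U$, and let $x_*(\sigma)$ be the position of a simple shock at a time $t$ which is not a switching time of $\sigma^0$. Near $\sigma^0$, the function $x_*$ is $C^1$ and*

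$$(Y_--Y_+)\nabla x_*=\sum_{(i,\pm)\in I}\pm f(y_i)E_{i,\pm}\,e^i_{\rm off}+\sum_i\int_{A_i(\sigma)}f'(u)E_{i,u}\,du\ e^i_{\rm on},\tag{2.5}$$

*where $I$ and $A_i(\sigma)$ index the particles lying in the shock. Moreover:*

*(a) The set $I$ is independent of $\sigma$. Up to finitely many points, $A_i(\sigma)$ is a finite union of intervals $(u^-(\sigma),u^+(\sigma))$ with $C^1$ endpoints.*

*(b) The paths indexed by $I$, and those with $u=(1-\theta)u^-(\sigma)+\theta u^+(\sigma)$, are Lipschitz in $\sigma$, uniformly on $[0,t]$ and in $\theta\in(0,1)$.*

*(c) A particle in the shock which is not one of its two genuine characteristics stays in it under small changes of $\sigma$ and $u$.*

*Proof.* *Step 1: the first variation.* Fix $\sigma$ and a direction $d$. The quotients $\Delta_h=(y(\sigma+hd)-y(\sigma))/h$, $h>0$, have uniformly bounded supports and $L^1$ norms, and so do those of the stages. We claim that, for smooth $\varphi$,

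$$
\begin{aligned}
\int\varphi\,\Delta_h(t)\,dx\to{}&\sum_{\sigma^i_{\rm off}<t}d^i_{\rm off}f(y_i)\big(E_{i,+}\varphi(\chi_{i,+})-E_{i,-}\varphi(\chi_{i,-})\big)\\
&+\sum_{\sigma^i_{\rm on}<t}d^i_{\rm on}\int_0^1f'(u)E_{i,u}\varphi(\chi_{i,u})\,du.
\end{aligned}\tag{2.6}
$$

Within a stage, $\partial_t\Delta_h+\partial_x(a_h\Delta_h)=\alpha\Delta_h$ with $a_h=\int_0^1f'(y+\theta h\Delta_h)\,d\theta$. These coefficients are bounded, satisfy $\partial_xa_h\le C$, and converge to $f'(y)$ in $L^1_{\rm loc}$. By [4], their Filippov flows $\phi_h(t;s,x)$ are uniformly Lipschitz, solve $\partial_s\phi_h+a_h\partial_x\phi_h=0$, and converge locally uniformly to the characteristic flow. Testing the equation with

$$\varphi(\phi_h(t;s,x))\exp\int_s^t\alpha(s',\phi_h(s';s,x))\,ds'$$

shows that the weak* limit of $\Delta_h$ is transported along characteristics with the weight $\exp\int\alpha$.

At the earlier of the times $\sigma^i_{\rm off}$ and $\sigma^i_{\rm off}+hd^i_{\rm off}$, the function $\Delta_h$ is uniformly bounded near $x=0$, by Lemma 2.1. Restriction to the half-lines therefore commutes with the limit. Between these two times, the flux at $0$ is $f(y_i)+o(1)$ for one solution and zero for the other. This adds the mass $\pm d^i_{\rm off}f(y_i)$ at $0\pm$.

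At an on-switching, differentiate the fan in (2.4) and substitute $x=f'(u)(t-\sigma^i_{\rm on})$. This adds the measure $d^i_{\rm on}f'(u)\,du$. Induction over the stages proves (2.6).

Near the shock, $\Delta_h$ is a uniformly bounded function plus $\pm(Y_--Y_+)/h$ on the interval between the two shock positions. Taking the atom of the limit measure at $x_*$ gives (2.5) for directional derivatives.

*Step 2: the particles in the shock.* Call $u\in(0,1)$ *critical* for the $i$-th fan if the member $u$ is a genuine backward characteristic from the shock or from a point $(\sigma^j_{\rm off},0)$ with $\sigma^j_{\rm off}<t$. There are finitely many critical values. They are distinct, because no genuine characteristic continues from an off-switching point, and continuous in $\sigma$ by Lemma 2.1.

Parametrize an interval between consecutive critical values, or $0$ or $1$, by $\theta\in(0,1)$. Its particles never hit an off-switching point before $t$. Apply Lemma 2.2 successively to $y^i,y^{i+1},\dots$. At each off-switching the position is continuous in $(\theta,\sigma)$ and nonzero, so its sign is constant. Hence Lemma 2.2 applies to any two of these particles up to time $t$.

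The set of $(\theta,\sigma)$ for which the particle lies in the shock is thus closed. It is also open. Indeed, a particle close to the shock but not in it is genuine, so by Lemma 2.1 its value $u$ is close to a critical one. By connectedness, the set is empty or everything. The same argument applies to the particles $(i,\pm)$, which are never genuine.

This proves (c) and shows that the right side of (2.5) is continuous. Hence $x_*\in C^1$. The critical values solve $X(t,u,\sigma)=x_*(\sigma)$ or $X(\sigma^j_{\rm off},u,\sigma)=0$, with $X_z\ne0$, so they are $C^1$. Now (a) and (b) follow. ∎

The weights $E_p$ depend on the entire history of the shock. The next lemma allows us to differentiate them.

**Lemma 2.4.** *Let $\sigma\in U$ and let $\chi$ be a particle. For almost every $s$ after its birth, $(s,\chi(s))$ is either a smooth point, or a simple shock of which $\chi$ is not a genuine characteristic.*

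*Proof.* At continuity points, $\chi$ is a fixed interior member of a fan. By (2.2), $X_z$ vanishes along it only at isolated times.

Now consider the times at which $\chi$ lies on a jump. A given curve is a genuine backward characteristic of at most one jump point. After removing finitely many times, we may assume that neither $\chi$ nor a boundary member of a family is a genuine backward characteristic from $(s,\chi(s))$.

Suppose that three genuine characteristics end at $(s,\chi(s))$. The particle meets none of them before $s$. So, shortly before $s$, it avoids one of the two open gaps between them. Forward characteristics from that gap first meet $\chi$ at time $s$. Gaps belonging to different $s$ are therefore disjoint, and there are only countably many such $s$.

It remains to exclude $X_z=0$ for the two extreme characteristics. By (2.2), the zero set of $X_z$ is a countable union of $C^1$ graphs $s=T(z)$. The critical values of $T$ form a null set by Sard's theorem. Where $T'\ne0$, the curve $e(s)=X(s,T^{-1}(s))$ is $C^1$ with $\dot e=f'(Q)$. Almost everywhere on $\{\chi=e\}$ we have $\dot\chi=\dot e$. If $Q$ is a trace of $y$ at the jump, this is impossible, because the Rankine–Hugoniot speed lies strictly between the two characteristic speeds. Hence these times also form a null set. ∎

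**Theorem 2.2** (Second order differentiability). *Let Assumption 2 hold and let $\bar\sigma$ satisfy (ND). Then (ND) holds on a neighborhood $U$ of $\bar\sigma$. There are $C^2$ functions $a=x_0<x_1(\sigma)<\dots<x_{K+1}=b$ and $C^3$ functions $Y_k$, defined near $[x_{k-1},x_k]$, such that*

$$y(\bar t,x;\sigma)=Y_k(x,\sigma)\qquad\text{for }x_{k-1}(\sigma)<x<x_k(\sigma),\ \sigma\in U.$$

*In particular, $J\in C^2(U)$.*

*Proof.* Lemma 2.1 and compactness give the persistence of (ND) and the representation. Edge positions are values of $X$, hence $C^3$. For a shock we must show that the right side of (2.5) is $C^1$. Transform the integrals to $\theta\in(0,1)$. By Lemma 2.3(a),(b) and dominated convergence, it suffices to prove that

$$F(\sigma)=\int_0^{\bar t}\alpha(s,\chi(s;\sigma))\,ds$$

is $C^1$, where $\chi$ is indexed by an element of $I$ or by a fixed $\theta$.

Fix $\sigma^0\in U$ and a time $s$ as in Lemma 2.4 which is not a switching time. At a smooth point, Lemma 2.1 gives $\chi(s;\sigma)=X(s,u(\theta,\sigma),\sigma)$ near $\sigma^0$. At a simple shock, Lemma 2.3(c), applied at time $s$, shows that $\chi(s;\sigma)$ is the position of that shock. In both cases $\chi(s;\cdot)$ is $C^1$ near $\sigma^0$.

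Write $\alpha_s(\sigma)=\alpha(s,\chi(s;\sigma))$. For almost every $s$,

$$\frac{\alpha_s(\sigma)-\alpha_s(\hat\sigma)-\nabla\alpha_s(\sigma^0)\cdot(\sigma-\hat\sigma)}{|\sigma-\hat\sigma|}\to0\qquad\text{as }\sigma,\hat\sigma\to\sigma^0.$$

The quotient is uniformly bounded by Lemma 2.3(b). Thus $F$ is strictly differentiable at $\sigma^0$, with

$$\nabla F=\int_0^{\bar t}\alpha_x(s,\chi)\nabla_\sigma\chi\,ds.$$

A function which is strictly differentiable at every point is $C^1$. Hence $x_k\in C^2$. Splitting the integral in $J$ at the points $x_k$ gives $J\in C^2$. ∎

### 2.3 Reduction of the state constraint

Let $\bar\sigma$ be feasible and satisfy (ND). Put $w_k=Y_k-\bar y$ and, as in [15],

$$\tilde w_k(\theta,\sigma)=w_k\big((1-\theta)x_{k-1}(\sigma)+\theta x_k(\sigma),\sigma\big),\qquad\omega(\sigma)=\max_{k,\ \theta\in[0,1]}\tilde w_k(\theta,\sigma).$$

The state constraint reads $\omega\le0$. Robinson's CQ states that some $\tilde\sigma\in\Sigma_{ad}$ satisfies

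$$\nabla_\sigma\tilde w_k(\theta,\bar\sigma)\cdot(\tilde\sigma-\bar\sigma)<0\qquad\text{whenever }\tilde w_k(\theta,\bar\sigma)=0.\tag{CQ}$$

The quadratic growth condition is

$$J(\sigma)\ge J(\bar\sigma)+c|\sigma-\bar\sigma|^2\qquad\text{for feasible $\sigma$ near }\bar\sigma.\tag{QGC}$$

**Definition 3.** A *contact point* is a zero of some $w_k(\cdot,\bar\sigma)$ in $[x_{k-1},x_k]$. Condition (C) holds if each contact point is of one of two kinds.

- A *corner contact* ($\nu=1$) is one of the points $x_0,\dots,x_{K+1}$, and each adjacent $w_k$ that vanishes there has nonzero slope. We put $1/\kappa=\sum1/|\partial_xw_k|$, summing over these one or two pieces.
- A *tangential contact* ($\nu=2$) is interior to a piece and satisfies $\kappa:=-\partial_x^2w_k>0$.

Under (C) there are finitely many contact points, say $m$, and we use the local reduction of semi-infinite programming [10]. Let $\hat x_j(\sigma)$ be the corresponding point $x_k(\sigma)$ at a corner, and the local maximizer of $w_k(\cdot,\sigma)$ at a tangential contact. Set

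$$G_j(\sigma)=w_k(\hat x_j(\sigma),\sigma),$$

using a piece that vanishes at the contact. At a shock only the left piece can vanish, and at an edge both pieces give the same function.

By Theorem 2.2 and the implicit function theorem, $\hat x_j$ and $G_j$ are $C^2$. Near $\bar\sigma$, the state constraint is equivalent to $G_j\le0$ for all $j$. Condition (CQ) becomes $\nabla G_j(\bar\sigma)\cdot(\tilde\sigma-\bar\sigma)<0$.

### 2.4 Second order conditions and their generic validity

Let $\mathcal T$ and $\mathcal N$ be the tangent and normal cones of $\Sigma_{ad}$. With derivatives taken at $\bar\sigma$, define

$$
\begin{aligned}
\mathcal L&=J+\textstyle\sum_j\mu_jG_j,\qquad\Lambda=\{\mu\in\mathbb R^m_+:-\nabla\mathcal L\in\mathcal N(\bar\sigma)\},\\
\mathcal C&=\{d\in\mathcal T(\bar\sigma):\nabla J\cdot d\le0,\ \nabla G_j\cdot d\le0\ \text{for all }j\}.
\end{aligned}
$$

The multipliers of [15, Theorem 2.6], summed over the pieces, are the measures $\sum_j\mu_j\delta_{\hat x_j(\bar\sigma)}$ with $\mu\in\Lambda$.

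**Theorem 2.3** (Second order conditions). *Let Assumption 2 hold, and let $\bar\sigma$ be feasible and satisfy (ND), (C) and (CQ). If $\bar\sigma$ is a local solution of (P), then $\Lambda\ne\emptyset$ and*

$$\max_{\mu\in\Lambda}\ d^\top\nabla^2_\sigma\mathcal L(\bar\sigma,\mu)\,d\ge0\qquad\text{for all }d\in\mathcal C.$$

*Condition (QGC) holds if and only if $\Lambda\neq\emptyset$ and the inequality is strict for all $d\in\mathcal C\setminus\{0\}$.*

*Proof.* By Section 2.3, (P) is locally a finite-dimensional $C^2$ program with a polyhedral constraint set which satisfies Robinson's CQ. For such programs these assertions are the classical second order conditions [3, Sections 3.2 and 3.3]. ∎

**Definition 4.** A local solution is *regular* if it satisfies (ND), (C), (CQ) and (QGC), and $\Lambda=\{\mu\}$ with $\mu_j>0$ for all $j$.

The next proof combines Clarke's argument for generic calmness [8] with the use of Sard's theorem in [17]. Theorem 2.2 provides the smoothness required for the latter.

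**Theorem 2.4.** *Let Assumption 2 hold, and replace $\bar y$ by $\bar y+q$, where $q$ is a polynomial of degree at most $4n+1$. For almost every $(\ell,q)$, every local solution of (P) satisfying (ND) is regular and has at most $2n$ contact points.*

*Proof.* The set where (ND) holds is open and independent of $(\ell,q)$. It suffices to treat one of countably many neighborhoods $U$ from Theorem 2.2.

*Step 1: existence of multipliers.* For a closed ball $B\subset U$ with rational center and radius, put

$$V_B(h)=\inf\{J(\sigma):\sigma\in\Sigma_{ad}\cap B,\ \omega(\sigma)\le h\}.$$

This function is monotone, and adding a constant to $q$ translates it. So, for almost every $(\ell,q)$, each $V_B$ is either infinite or differentiable at $0$.

A local solution $\bar\sigma\in U$ is optimal in some such ball containing it in its interior. For admissible $\sigma$ near $\bar\sigma$ we obtain

$$J(\sigma)\ge V_B(\omega(\sigma)_+)\ge J(\bar\sigma)-C\omega(\sigma)_+.$$

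Thus $\bar\sigma$ locally minimizes $J+C\omega_+$ on $\Sigma_{ad}$. The subdifferential formula for a maximum and Carathéodory's theorem give a multiplier with positive weights at no more than $2n$ distinct contact points.

*Step 2: transversality.* Fix a face $S$ of $\Sigma_{ad}$, with tangent space $T_S$, and a number $m\le2n+1$. For each $j\le m$, let $\Phi_j$ be the value of some $w_k$, either at an endpoint of its piece or at a free interior point $s_j$. All $m$ positions are required to be distinct. There are finitely many such choices. Consider the system

$$\nabla_\sigma\Big(J+\sum_j\mu_j\Phi_j\Big)\perp T_S,\qquad\Phi_j=0,\qquad\partial_{s_j}\Phi_j=0\ \text{ for free }s_j.\tag{2.7}$$

Its unknowns are $\sigma\in U\cap\operatorname{ri}S$, $\mu\in\mathbb R^m$ and the $s_j$. The system is square, and it is $C^1$ by Theorem 2.2. Its derivative with respect to $(\ell,q)$ is surjective: Hermite interpolation controls the last two groups, and $\ell$ then controls the first. By parametric transversality, for almost every $(\ell,q)$ the Jacobian is nonsingular at all solutions.

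Now append any one of the following equations:

1. $\mu_j=0$;
2. $\partial_x^2w_k=0$ at a free position, or $\partial_xw_k=0$ for a piece adjacent to an endpoint position, where in both cases $m\le2n$;
3. $e\cdot\nabla_\sigma(J+\sum_j\mu_j\Phi_j)=0$, where $e$ points from a vertex of $S$ to a vertex of $\Sigma_{ad}$ outside $S$.

The derivative with respect to unknowns and parameters remains surjective, through $\mu_j$, $q$ and $\ell$, respectively. The enlarged system is overdetermined, so for almost every $(\ell,q)$ it has no solution.

*Step 3: conclusion.* Let $S$ be the face with $\bar\sigma\in\operatorname{ri}S$. The multiplier from Step 1 gives a solution of (2.7). Any further contact point could be added with weight zero, which case 1 excludes. Case 2 then gives (C). Case 3 and $\mu_j>0$ give

$$\mathcal C=\{d\in T_S:\nabla G_j\cdot d=0\text{ for all }j\}.$$

Eliminating the $s_j$ from the Jacobian leaves the nonsingular KKT matrix of the reduced problem on $T_S$. Hence the $\nabla G_j$ are linearly independent on $T_S$, which implies (CQ) and uniqueness of $\mu$. Also, $\nabla^2\mathcal L$ is nondegenerate on $\mathcal C$. By Theorem 2.3 it is positive semidefinite there, hence positive definite, and (QGC) follows. ∎

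## 3 Moreau–Yosida regularization

### 3.1 Upper bounds

We measure infeasibility by

$$D(\sigma):=\min\{h\ge0:w(\cdot,\sigma)\le h\text{ a.e. in }(a+h,b)\}.$$

The shift of the left endpoint allows for a shock crossing $a$. The function $D$ is lower semicontinuous and vanishes exactly when the state constraint holds.

**Lemma 3.1.** *Under Assumption 1, $\int_a^bw_+^2\,dx\ge cD(\sigma)^3$ for all $\sigma\in\Sigma_{ad}$.*

*Proof.* By Theorem 1.1, $w_x\le L$ for some $L\ge1$. If $0<h<D(\sigma)$, there is a continuity point $x\in(a+h,b)$ with $w(x)>h$. Then $w(x-s)\ge h-Ls$ for $0\le s\le h/L$, and these points lie in $(a,b)$. The integral is therefore at least $h^3/(3L)$. ∎

**Theorem 3.1.** *Consider either of the following situations.*

*(a) Assumption 1 holds, $\bar y$ is replaced by $\bar y+q_0$, and $(a,q_0,\ell)$ lies outside a certain null set in $(-\infty,b)\times\mathbb R\times\mathbb R^{2n}$. If (P) is feasible, it then has a unique global solution $\bar\sigma$. Let $B=\mathbb R^{2n}$.*

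*(b) Assumption 2 holds, and $\bar\sigma$ is a local solution satisfying (ND), (CQ) and (QGC). Let $B$ be a sufficiently small closed ball around $\bar\sigma$.*

*Then all minimizers $\sigma_\gamma$ of $J_\gamma$ on $\Sigma_{ad}\cap B$ satisfy*

$$D(\sigma_\gamma)\le C\gamma^{1/2},\qquad0\le J(\bar\sigma)-J_\gamma(\sigma_\gamma)\le C\gamma^{1/2},\qquad|\sigma_\gamma-\bar\sigma|\le C\gamma^{1/4}.$$

*Proof.* In both cases we show that, for some $M$,

$$J(\sigma)+MD(\sigma)\ge J(\bar\sigma)+c|\sigma-\bar\sigma|^2\qquad\text{on }\Sigma_{ad}\cap B.\tag{3.1}$$

Since $J_\gamma(\sigma_\gamma)\le J(\bar\sigma)$, Lemma 3.1 then gives

$$0\le J(\bar\sigma)-J_\gamma(\sigma_\gamma)+c|\sigma_\gamma-\bar\sigma|^2\le MD(\sigma_\gamma)-\frac c\gamma D(\sigma_\gamma)^3,$$

which implies all three estimates.

(a) Let $V(h)$ be the optimal value for the parameters $(a+h,q_0+h,\ell)$. The feasible sets increase with $h$, and the cost is uniformly Lipschitz in $a$. So $V(h)-Ch$ is nonincreasing. The optimal value is lower semicontinuous in the parameters, hence measurable. By Fubini's theorem, for almost all parameters $V$ is infinite or differentiable at $0$.

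Every $\sigma\in\Sigma_{ad}$ is feasible for $h=D(\sigma)$. In the differentiable case it follows that

$$J(\sigma)\ge V(0)-M_0D(\sigma).\tag{3.2}$$

This holds first for small $D(\sigma)$, and then on all of $\Sigma_{ad}$ after increasing $M_0$.

For each integer $M$, the function $\phi(\ell)=\min_{\Sigma_{ad}}(J+MD)$ is finite and concave. By Alexandrov's theorem it is twice differentiable at almost every $\ell$. At such a point, the minimizer is $\bar\sigma=\nabla\phi(\ell)$, and for small $e$

$$J(\sigma)+MD(\sigma)\ge\phi(\ell+e)-e\cdot\sigma\ge\phi(\ell)-e\cdot(\sigma-\bar\sigma)-C|e|^2.$$

Choosing $e=-\varepsilon(\sigma-\bar\sigma)$ with a small fixed $\varepsilon$ gives quadratic growth. For $M>M_0$, inequality (3.2) forces $D(\bar\sigma)=0$. This proves (3.1), and also uniqueness.

(b) Near $a$, the function $w(\cdot,\sigma)$ is uniformly Lipschitz. Hence $D\le\omega_+\le CD$ near $\bar\sigma$. By (CQ), the control $\sigma'=\sigma+C\omega(\sigma)_+(\tilde\sigma-\sigma)$ is feasible if $C$ is large and $\sigma\in\Sigma_{ad}$ is close to $\bar\sigma$. Apply (QGC) at $\sigma'$. Since $J$ is Lipschitz and $|\sigma'-\sigma|\le CD(\sigma)$, we obtain (3.1). ∎

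**Remark 3.1.** Part (b) uses only the convexity of $\Sigma_{ad}$ and the $C^1$ representation of the state. It therefore also holds in the setting of [15, Theorem 3.10], at solutions satisfying (QGC).

### 3.2 Exact asymptotics

We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $cB\le A\le CB$.

**Theorem 3.2.** *Let Assumption 2 hold, and let $\bar\sigma$ be a regular solution with $m\ge1$ contact points. Let $\sigma_\gamma\to\bar\sigma$ be stationary points of $(P_\gamma)$, for example the minimizers in Theorem 3.1(b). Let $h_j=G_j(\sigma_\gamma)$ be the maximum of $w$ near the $j$-th contact. Then, as $\gamma\to0$,*

$$h_j\sim(2\kappa_j\mu_j\gamma)^{1/2}\ \text{ if }\nu_j=1,\qquad h_j\sim\Big(\frac{9\kappa_j\mu_j^2\gamma^2}{32}\Big)^{1/3}\ \text{ if }\nu_j=2,\tag{3.3}$$

$$J(\bar\sigma)-J_\gamma(\sigma_\gamma)\sim\sum_j\frac{\nu_j+1}{2\nu_j+1}\,\mu_jh_j,\tag{3.4}$$

$$|\sigma_\gamma-\bar\sigma|\asymp\max_j\gamma^{\nu_j/(\nu_j+1)},\tag{3.5}$$

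$$\Big\|\lambda_\gamma-\sum_j\mu_j\delta_{\hat x_j(\bar\sigma)}\Big\|_{W^{1,\infty}(a,b)^*}\asymp\max_j\gamma^{1/(\nu_j+1)}.\tag{3.6}$$

*Proof.* *Step 1: a perturbed KKT system.* Put $W_j(s,\sigma)=w(\hat x_j(\sigma)+s,\sigma)$. Here $s$ ranges over a small fixed interval on the side or sides where contact occurs. For $\sigma$ near $\bar\sigma$, we have $w<0$ outside these intervals. By (C), and by Theorem 2.2,

$$W_j\le G_j-c|s|^{\nu_j},\qquad\nabla_\sigma W_j=\nabla G_j+O(|s|^{\nu_j}).$$

At a tangential contact, the second relation holds because $\partial_sW_j(0,\sigma)\equiv0$ and $\nabla_\sigma W_j$ is $C^2$ in $s$.

Let $\mu_j^\gamma=\gamma^{-1}\int W_j(s,\sigma_\gamma)_+\,ds$. On the support of this integrand, $|s|^{\nu_j}\le Ch_j$. Differentiating the penalty in these coordinates, we can write stationarity as

$$n_\gamma:=-\nabla J(\sigma_\gamma)-\sum_j\mu_j^\gamma\big(\nabla G_j(\sigma_\gamma)+O(|h_j|)\big)\in\mathcal N(\sigma_\gamma).\tag{3.7}$$

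Testing with $\tilde\sigma-\sigma_\gamma$ and using (CQ) shows that $\mu^\gamma$ is bounded. Each cluster point belongs to $\Lambda$, so $\mu^\gamma\to\mu$. In particular, $h_j>0$ for small $\gamma$.

*Step 2: the violation.* To leading order, $(W_j)_+$ is a triangle at a corner contact and the parabola $(h_j-\kappa_js^2/2)_+$ at a tangential contact. Integration gives

$$
\begin{aligned}
\nu_j=1:&\qquad\gamma\mu_j^\gamma\sim\frac{h_j^2}{2\kappa_j},&&\frac1{2\gamma}\int(W_j)_+^2\sim\frac13\mu_jh_j,\\
\nu_j=2:&\qquad\gamma\mu_j^\gamma\sim\frac43h_j\Big(\frac{2h_j}{\kappa_j}\Big)^{1/2},&&\frac1{2\gamma}\int(W_j)_+^2\sim\frac25\mu_jh_j.
\end{aligned}\tag{3.8}
$$

This proves (3.3).

*Step 3: the controls.* Let $\bar n=-\nabla\mathcal L(\bar\sigma,\mu)=\lim n_\gamma$. A polytope has finitely many normal cones. For small $\gamma$ we therefore have $n_\gamma,\bar n\in\mathcal N(\sigma_\gamma)\subset\mathcal N(\bar\sigma)$, and hence

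$$n_\gamma\cdot(\sigma_\gamma-\bar\sigma)=\bar n\cdot(\sigma_\gamma-\bar\sigma)=0.\tag{3.9}$$

With $h=\max_jh_j$, we claim that

$$e_\gamma:=|\sigma_\gamma-\bar\sigma|+|\mu^\gamma-\mu|\le Ch.\tag{3.10}$$

We use the usual stability argument for KKT systems, compare [3]. If (3.10) fails, then along a subsequence $h/e_\gamma\to0$ and $(\sigma_\gamma-\bar\sigma,\mu^\gamma-\mu)/e_\gamma\to(d,\pi)\ne0$. From $G_j(\sigma_\gamma)=h_j$ we get $\nabla G_j\cdot d=0$. With (3.9), this gives $d\in\mathcal C$. By (3.7),

$$\frac{n_\gamma-\bar n}{e_\gamma}\to-\nabla^2\mathcal L\,d-\sum_j\pi_j\nabla G_j.$$

This limit is orthogonal to $d$ by (3.9). Thus $d^\top\nabla^2\mathcal L\,d=0$, and Theorem 2.3 yields $d=0$.

Now $-\sum_j\pi_j\nabla G_j$ is tangent to the polyhedral cone $\mathcal N(\bar\sigma)$ at $\bar n$. Therefore $\mu+\varepsilon\pi\in\Lambda$ for small $\varepsilon>0$. Uniqueness gives $\pi=0$, a contradiction.

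Conversely, $h_j=G_j(\sigma_\gamma)\le C|\sigma_\gamma-\bar\sigma|$. Together with (3.3) and (3.10), this proves (3.5).

*Step 4: values and multipliers.* By (3.9) and (3.10), $\mathcal L(\sigma_\gamma,\mu)=J(\bar\sigma)+O(h^2)$. Hence

$$J(\bar\sigma)-J(\sigma_\gamma)=\sum_j\mu_jh_j+O(h^2),$$

and (3.8) gives (3.4).

The part of $\lambda_\gamma$ near the $j$-th contact has mass $\mu_j+O(h)$. It is supported within $O(h+h_j^{1/\nu_j})$ of $\hat x_j(\bar\sigma)$. Since $h=O(\gamma^{1/2})$, this gives the upper bound in (3.6).

The height of this part is $h_j/\gamma\asymp\gamma^{-1/(\nu_j+1)}$. At least half of its mass therefore lies at distance at least $c\gamma^{1/(\nu_j+1)}$ from $\hat x_j(\bar\sigma)$. Testing with the distance to the contact set gives the lower bound. ∎

### 3.3 Examples

Take $f(y)=y^2-y$, $g=0$, $u_I=\frac12$, $n=1$, $\bar t=4$, $[a,b]=[0,2]$, $\ell=0$ and $\psi=4(y-y_d)^2$. Write $\zeta=2y-1$, and likewise $\zeta_d$ and $\bar\zeta$. Then $\zeta$ solves Burgers' equation.

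For $\sigma$ near $\bar\sigma=(\frac32,2)$, we have $\zeta(\bar t,x)=Hx/s$ on $[0,s)$ and $\zeta(\bar t,x)=0$ on $(s,2]$, where

$$s=\sqrt{(\sigma_{\rm on}-\sigma_{\rm off})(4-\sigma_{\rm on})},\qquad H=\frac{s}{4-\sigma_{\rm on}}.$$

Condition (ND) holds, and $(s,H)$ are smooth coordinates with value $(1,\frac12)$ at $\bar\sigma$. Up to a constant,

$$J=\tfrac13H^2s-HZ(s),\qquad Z(s)=\frac2s\int_0^sx\,\zeta_d(x)\,dx.$$

We can prescribe $\mathbf z=(Z,Z',Z'')(1)$ freely by choosing a polynomial $\zeta_d$. Let $\Sigma_{ad}$ be a small box around $\bar\sigma$, unless restricted further.

**Example 1** (Contact at a shock). Let $\bar\zeta=\frac12$ and $\mathbf z=(\frac43,\frac16,-2)$. The constraint is $H\le\frac12$, and $(J_H,J_s,J_{ss})=(-1,0,1)$ at $\bar\sigma$. So $\bar\sigma$ is regular with one corner contact. By Theorem 3.2, the first two estimates of Theorem 3.1(b) are sharp.

**Example 2** (Tangential contact). Let $\bar\zeta=\frac x2+(x-\frac12)^2$ and $\mathbf z=(\frac43,-\frac56,0)$. In the coordinates $s$ and $p=H/s$, the constraint is $p\le\frac12$, and $(J_p,J_s,J_{ss})=(-1,0,\frac43)$. So $\bar\sigma$ is regular with one tangential contact.

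**Example 3** (The exponent $1/4$ is sharp). Intersect the box with $\{H\le\frac12\}$, which is the half-plane $4(\sigma_{\rm on}-\sigma_{\rm off})\le4-\sigma_{\rm on}$. Let $\mathbf z=(\frac43,\frac16,2)$. Choose a smooth $\bar\zeta$ equal to $\frac12-(x-1)^2$ near $1$ and strictly above $\zeta(\bar t,x;\bar\sigma)$ for $x\ne1$. With $\eta=\frac12-H\ge0$,

$$J-J(\bar\sigma)=\eta-\tfrac12(s-1)^2+o\big(\eta+(s-1)^2\big).$$

The state constraint is $\eta\ge(s-1)^2$, so (CQ) and (QGC) hold.

At $\eta=0$ and $(s-1)^2=\varepsilon\gamma^{1/2}$, the penalty is $O(\varepsilon^3\gamma^{1/2})$. A small fixed $\varepsilon$ therefore gives $\min J_\gamma\le J(\bar\sigma)-c\gamma^{1/2}$. On the other hand, $J\ge J(\bar\sigma)-(s-1)^2$ on $\Sigma_{ad}$. Hence $|\sigma_\gamma-\bar\sigma|\ge c\gamma^{1/4}$.

**Example 4** (The null set in Theorem 3.1(a) is needed). Intersect the box with $\{H=\frac12\}$ and let $Z'(1)\ne\frac16$. Choose $\bar\zeta$ as in Example 3, but equal to $\frac12-e^{-1/(x-1)^2}$ near $1$. Only $\bar\sigma$ is feasible. Moving $s$ by $|\log\gamma|^{-1/2}$ in the descent direction lowers $J$ by a multiple of this distance, while the penalty is $O(\gamma^2)$. Since $J$ is Lipschitz, $|\sigma_\gamma-\bar\sigma|\ge c|\log\gamma|^{-1/2}$. Thus no algebraic rate holds for all data.
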